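\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}[1]{\mathbb{I}\{#1\}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Expansions of arbitrary order for powered extremes of\\ dependent normal samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Zhou and Ling (2016) gave two correction terms for the distribution and the density of $|M_n|^t$, where $M_n$ is the maximum of $n$ independent standard normal variables. We obtain expansions of arbitrary order for stationary normal sequences whose correlations $r_k$ lie in any of the three classical regimes: $r_k\log k$ tends to zero, or to a positive constant, or increases to infinity with $r_k$ convex and tending to zero. The expansions hold uniformly for distributions, and locally uniformly and in $L^1$ for densities. For convex correlations equal to $\gamma(\log k)^{-\beta}$ for large $k$, they reach every accuracy $(\log n)^{-N}$ and determine, for each $t>0$, the best rate of convergence over all norming constants. In this family the square has a faster rate than the other powers exactly when $\beta>2$. The fastest power is $1$ when $\beta<1/2$, and it is $1-\zeta(3)/(3\gamma^2)$ when $\beta=1/2$ and this number is positive.

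{\bf Keywords.}~~Asymptotic expansion; convergence rate; powered extremes; stationary normal sequence; strong dependence.

{\bf MSC:}~~Primary 60G70, 62E20; secondary 60G15, 60F05
\end{quote}

\section{Introduction}\label{sec1}
Let $X_1,X_2,\ldots$ be a stationary normal sequence with zero means, unit variances and correlations $r_k=\E X_1X_{1+k}$, and put $M_n=\max(X_1,\ldots,X_n)$. Write $\Phi$ and $\phi$ for the standard normal distribution function (df) and density, and $\Lambda(x)=\exp(-e^{-x})$ for the Gumbel df. Given a power index $t>0$, define $b_n>0$, $c_n$ and $d_n$ by
\begin{equation}\label{norming}
2\pi b_n^2e^{b_n^2}=n^2,\qquad c_n=tb_n^{t-2}-2b_n^{-2}\I{t=2},\qquad d_n=b_n^t-2b_n^{-2}\I{t=2},
\end{equation}
and set $F_n(x)=\P(|M_n|^t\le c_nx+d_n)$. For independent variables, Hall (1980) found the first correction to the limit $F_n\to\Lambda$, and Zhou and Ling (2016) found the second: for fixed $x$, with $\nu=2+2\I{t=2}$,
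\begin{equation}\label{ZL}
F_n(x)=\Lambda(x)+b_n^{-\nu}\Lambda'(x)\big(k_1(t,x)+b_n^{-2}k_2(t,x)+O(b_n^{-4})\big).
\end{equation}
Here $k_2$ is an explicit function and
\[
k_1(t,x)=\Big(1+x+\frac{2-t}2x^2\Big)\I{t\ne2}-\Big(\frac72+3x+x^2\Big)\I{t=2}.
\]
Zhou and Ling also expanded the density $F_n'$ to the same order. As $b_n^2\sim2\log n$, squaring improves the rate from $(\log n)^{-1}$ to $(\log n)^{-2}$.

Several refinements for independent samples have followed. Li and Peng (2018) expanded the moments, and Lu and Peng (2019) treated powered order statistics of the general error distribution. Zhu and Xiao (2023) reached the rate $(\log n)^{-3}$ by a further monotone transformation, and Lei et al.\ (2025) found exact rates for $M_n$ in five distances.

Under dependence there are three classical limit theorems, the first due to Berman (1964) and the other two to Mittal and Ylvisaker (1975). Let $Z$ be standard normal.
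\begin{itemize}
\item[(i)] If $r_k\log k\to0$, then $b_n(M_n-b_n)$ has limit df $\Lambda$.
\item[(ii)] If $r_k\log k\to\gamma\in(0,\infty)$, then its limit df is $\E\Lambda(x+\gamma-\sqrt{2\gamma}Z)$.
\item[(iii)] If $(r_k)_{k\ge0}$ is convex, $r_k\to0$, and $r_k\log k$ is eventually nondecreasing and tends to infinity, then $(M_n-b_n\sqrt{1-r_n})/\sqrt{r_n}$ has limit df $\Phi$.
\end{itemize}
For recent work on the strongly correlated case, see Li and Muirhead (2026). Rootz\'en (1983) and Holst and Janson (1990) bounded the distance to the independent and to the Poisson model, respectively; see also Cohen (1982). Such bounds carry \eqref{ZL} over to rapidly decaying correlations, but they do not identify the terms created by slowly decaying ones. Mishagli et al.\ (2024) derived perturbative corrections for small correlations and compared them with simulations. We know of no earlier expansion of arbitrary order, with a proved remainder, in the regimes (i)--(iii).

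Our purpose is to give such expansions, for distributions and densities and for every $t>0$, under the hypotheses stated in (i)--(iii). Both theorems of Zhou and Ling (2016) are special cases. As an application, we find the best rate of convergence of every power when $r_k$ is convex and equals $\gamma(\log k)^{-\beta}$ for large $k$.

Like Mittal and Ylvisaker (1975), we compare the sample with an equicorrelated one, and we split off a common factor in regime (iii). The comparison uses the interpolation of Plackett (1954) and Berman (1964), which we expand to high order. At independence this gives the classical tetrachoric series, which may diverge (Harris and Soms (1980)). The main new step is an estimate of the remainder that is uniform in the dimension and needs no uniform lower bound on the eigenvalues of the correlation matrix.

Section \ref{sec2} states the results, and Section \ref{sec3} proves them.

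\section{Main Results}\label{sec2}
Theorems \ref{th1} and \ref{th2} cover the regimes (i) and (ii), Theorem \ref{th3} covers (iii), and Theorem \ref{th4} gives the best rates. We write $\ell=\log n$.

In the first two theorems $(X_1,\ldots,X_n)$ is any normal vector with standard marginals. Its correlation matrix $R=(r_{ij})$ may depend on $n$ and is subject to the following condition, which is modelled on Section 4.5 of Leadbetter et al.\ (1983).

\medskip\noindent{\bf Condition (C).} $R$ is nonsingular, there is $\delta\in(0,1)$ such that $|r_{ij}|\le\delta$ for all $i\ne j$ and all $n$, and
\begin{equation}\label{C}
n^{-2}\sum_{|i-j|>n^\kappa}n^{K|r_{ij}|}=O(1)\qquad\text{for all }\kappa\in(0,1),\ K>0.
\end{equation}

Every stationary sequence with $r_k=O(1/\log k)$ satisfies (C). Indeed, the summands in \eqref{C} are then bounded. A singular $R$ would confine the spectral measure to the finitely many zeros of a trigonometric polynomial, which is impossible when $r_k\to0$. In particular $|r_k|<1$ for $k\ge1$, so that $\delta$ exists.

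The expansion combines numbers that depend on $R$ with functions that depend neither on $R$ nor on $n$. Fix $s\ge0$; the natural choice is $s=0$ in regime (i) and $s=2\gamma$ in regime (ii). Put
\[
a_{ij}=(b_n^2r_{ij}-s)\I{i\ne j},\qquad \bar a=n^{-2}\sum_{i,j}a_{ij},\qquad \|a\|_p=\Big(n^{-2}\sum_{i,j}|a_{ij}|^p\Big)^{1/p}.
\]
Let $\mathcal G_l$ be the set of partitions of $\{1,\ldots,2l\}$ that place $2k-1$ and $2k$ in different blocks for every $k\le l$. For $\Gamma\in\mathcal G_l$ with $|\Gamma|$ blocks, let
\[
\theta_n(\Gamma)=n^{-|\Gamma|}\sum a_{i_1i_2}a_{i_3i_4}\cdots a_{i_{2l-1}i_{2l}},
\]
the sum being over all $(i_1,\ldots,i_{2l})\in\{1,\ldots,n\}^{2l}$ that are constant on each block. H\"older's inequality gives $|\theta_n(\Gamma)|\le\|a\|_l^l$. By convention $\mathcal G_0=\{\emptyset\}$ and $\theta_n(\emptyset)=1$.

For small $\ve\ge0$, with values at $\ve=0$ defined by continuity, put
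\begin{gather*}
\psi(\ve,x)=\frac{(1+t\ve x)^{1/t}-1}{\ve},\qquad y(\ve,x)=\psi\big(\ve,\,x-\ve(1+x)\I{t=2}\big),\\
\omega(\ve,x,z)=\frac{(1-\ve s)^{-1/2}-1}{\ve}+\frac{y(\ve,x)-\sqrt s\,z}{\sqrt{1-\ve s}},\qquad
T(\ve,\omega)=\int_\omega^\infty e^{-v-\ve v^2/2}\,dv.
\end{gather*}
By \eqref{norming}, $(c_nx+d_n)^{1/t}=b_n+y(b_n^{-2},x)/b_n$. For $\Gamma\in\mathcal G_l$ and $j\ge0$ define
\begin{equation}\label{fA}
f_\Gamma(\ve,x,z)=\frac{e^{-T}}{(1-\ve s)^{l}}\prod_{B\in\Gamma}\big(-\partial_\omega^{|B|}T\big),\qquad
A_{\Gamma,j}(x)=\frac1{j!}\,\E\,\partial_\ve^jf_\Gamma(0,x,Z),
\end{equation}
where $T$ and its derivatives are evaluated at $(\ve,\omega(\ve,x,z))$. Finally, for integers $L\ge1$ and $m\ge0$, let
\begin{equation}\label{En}
E_n(x)=\sum_{l=0}^{L-1}\sum_{\Gamma\in\mathcal G_l}\frac{\theta_n(\Gamma)}{2^l\,l!}\sum_{j=0}^m\frac{A_{\Gamma,j}(x)}{b_n^{2j}},
\qquad \eta_n=b_n^{-2m-2}+\|a\|_{L+1}^L.
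\end{equation}

\begin{theorem}\label{th1}
Assume {\rm(C)}. For any fixed $t>0$, $s\ge0$, $L\ge1$, $m\ge0$ and $K>0$, as $n\to\infty$,
\[
\P(|M_n|^t\le c_nx+d_n)=E_n(x)+O\big(\eta_n(1+|x|)^{-K}\big)
\]
uniformly in $x\in\R$.
\end{theorem}

\begin{remark}\label{rem1}
(1) Let $\omega_0=x+s/2-\sqrt sZ$ and $H_p(x)=\E\,e^{-p\omega_0}\Lambda(\omega_0)$. Then $A_{\Gamma,0}=(-1)^{|\Gamma|}H_{|\Gamma|}$, and the terms of \eqref{En} with $j=0$ and $l\le2$ are
\[
H_0+\frac{\bar a}2H_2+\frac{\|a\|_2^2}4H_2-\frac1{2n^3}\sum_i\Big(\sum_ka_{ik}\Big)^2H_3+\frac{\bar a^2}8H_4.
\]
One differentiation in \eqref{fA} gives
\[
A_{\emptyset,1}(x)=\E\,\Lambda'(\omega_0)\Big(1+\omega_0+\frac{\omega_0^2+s\omega_0}2+\frac{s^2}8+\frac{1-t}2x^2-(1+x)\I{t=2}\Big).
\]

(2) Suppose that $r_k\log k\to\gamma\in[0,\infty)$ and take $s=2\gamma$. For $k=|i-j|\ge\sqrt n$, \eqref{norming} yields
\begin{equation}\label{aij}
a_{ij}=\frac{b_n^2}{\log k}(r_k\log k-\gamma)+\gamma\,\frac{2\log(n/k)-\log(2\pi b_n^2)}{\log k}.
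\end{equation}
The other pairs form a fraction $O(n^{-1/2})$ of all pairs, and every power of $\log(n/k)$ has a bounded average. Hence
\begin{equation}\label{anorm}
\|a\|_p=O\Big(\sup_{k\ge\sqrt n}|r_k\log k-\gamma|+\gamma\frac{\log\ell}{\ell}+n^{-1/(3p)}\Big)=o(1).
\end{equation}
If $r_k\log k=\gamma+O((\log k)^{-c})$ for some $c>0$, suitable $L$ and $m$ therefore make $\eta_n=O(\ell^{-N})$ for any given $N$. For example, if $r_k=\gamma/\log k$ for large $k$, then \eqref{aij} and $\int_0^12(1-v)\log(1/v)\,dv=3/2$ give, uniformly in $x$,
\begin{equation}\label{MY}
F_n(x)=H_0(x)+\frac{\gamma(3-\log(4\pi\ell))H_2(x)+A_{\emptyset,1}(x)}{2\ell}+O\Big(\frac{\log^2\ell}{\ell^2}\Big).
\end{equation}

(3) For independent variables and $s=0$, all $a_{ij}$ vanish. Theorem \ref{th1} then continues \eqref{ZL} to every order, uniformly in $x$. In particular, $b_n^{-\nu}\Lambda'k_1$ is the first nonzero term $b_n^{-2j}A_{\emptyset,j}$ with $j\ge1$ when $s=0$.

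(4) Integration by parts shows that, under (C) and for each integer $k\ge1$,
\begin{equation}\label{mom}
\E\big((|M_n|^t-d_n)/c_n\big)^k=\int x^kE_n'(x)\,dx+O(\eta_n).
\end{equation}
\end{remark}

The expansion can be differentiated with no loss of accuracy.

\begin{theorem}\label{th2}
In the setting of Theorem \ref{th1},
\[
\frac d{dx}\P(|M_n|^t\le c_nx+d_n)=E_n'(x)+O\big(\eta_ne^{-|x|/2}\big)
\]
uniformly for $|x|\le\sqrt{b_n}$. Moreover, $\int_\R|F_n'(x)-E_n'(x)|\,dx=O(\eta_n)$.
\end{theorem}

\begin{remark}
Some restriction on $x$ is necessary in the first assertion, since for $t>1$ the density $F_n'$ is unbounded near $-d_n/c_n$.
\end{remark}

Regime (iii) requires different norming constants. Put
\[
\tilde b_n=b_n\sqrt{1-r_n},\qquad \sigma_n=b_n\sqrt{\frac{r_n}{1-r_n}},\qquad \tau_n=\frac{\sigma_n}{b_n^2},
\]
so that $\sigma_n\to\infty$ and $\tau_n=o(1/\sigma_n)$. Given an integer $N\ge0$, let $m_{n,k}=\int x^kE_n'(x)\,dx$, where $E_n$ is formed with power index $1$, $s=0$, $L=N+1$, $m=N$ and the matrix
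\begin{equation}\label{resid}
r'_{ij}=\frac{r_{|i-j|}-r_n}{1-r_n},\qquad 1\le i,j\le n.
\end{equation}
Let $B_{k,j}(x)$ be the coefficient of $\ve^j$ in the Taylor series of $\Phi^{(k)}(\psi(\ve,x))$. Then $B_{0,0}=\Phi$, and every other $B_{k,j}$ is a polynomial times $\phi$.

\begin{theorem}\label{th3}
Assume the hypotheses of {\rm(iii)}. For any fixed $t>0$ and $N\ge0$, as $n\to\infty$,
\[
\P\big(|M_n|^t\le\tilde b_n^t(1+t\tau_nx)\big)=\sum_{k=0}^N\sum_{j=0}^N\frac{(-1)^km_{n,k}}{k!\,\sigma_n^k}\,\tau_n^jB_{k,j}(x)+O\big(\sigma_n^{-N-1}+r_n^{N+1}\big)
\]
uniformly in $x\in\R$. The differentiated expansion holds with the same remainder, uniformly on compact sets and in $L^1(\R)$.
\end{theorem}

We finally ask which power converges fastest. Let $(r_k)_{k\ge0}$ be convex with
\begin{equation}\label{model}
r_0=1,\qquad r_k=\gamma(\log k)^{-\beta}\quad\text{for all large }k.
\end{equation}
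Such sequences exist for all $\gamma,\beta>0$, and they are correlation functions by P\'olya's criterion. Let $G$ be the limit df in (i), (ii) or (iii) according as $\beta>1$, $\beta=1$ or $\beta<1$, and put
\[
D_n(t)=\inf_{c>0,\ d\in\R}\ \sup_{x\in\R}\big|\P(|M_n|^t\le cx+d)-G(x)\big|.
\]

\begin{theorem}\label{th4}
For convex correlations satisfying \eqref{model} and fixed $t>0$, the exact order of $D_n(t)$ as $n\to\infty$ is given by the following table, where $\zeta$ is the Riemann zeta function.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
$\beta$ & order for $t\ne t^*$ & exceptional power $t^*$ & order for $t=t^*$\\ \hline
$\beta>2$ & $\ell^{-1}$ & $2$ & $\ell^{-\min(2,\beta-1)}$\\
$1<\beta\le2$ & $\ell^{1-\beta}$ & none & \\
$\beta=1$ & $\ell^{-1}\log\ell$ & none & \\
$1/2<\beta<1$ & $\ell^{-3(1-\beta)/2}$ & none & \\
$\beta=1/2$ & $\ell^{-3/4}$ & $1-\frac{\zeta(3)}{3\gamma^2}$, if positive & $\ell^{-1}$\\
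$0<\beta<1/2$ & $\ell^{-(1+\beta)/2}$ & $1$ & $\ell^{-3(1-\beta)/2}$
\end{tabular}
\end{center}
\end{theorem}

\begin{remark}
The gain from squaring thus disappears at $\beta=2$, while the limit is still Gumbel. At $\beta=1/2$ the power $t^*$ cancels the skewness of the Gumbel component of $M_n$, much as the cube root of Wilson and Hilferty (1931) does for the chi-square law.
\end{remark}

\section{Proofs}\label{sec3}
We begin with four lemmas. The first bounds the lower tail of a maximum, and the second bounds the derivatives of a multivariate normal df. Lemma \ref{lem3} uses both to control a Taylor remainder, and Lemma \ref{lem4} evaluates the Taylor coefficients.

Condition (C) is in force up to the proof of Theorem \ref{th2}. We take $n$ large and write $b=b_n$ and $c_0=(1-\delta)/(1+\delta)$. The positive constants $C,c$ may change from line to line. They depend only on the fixed parameters and on the bounds in (C). Since $n\phi(b)=b$,
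\begin{equation}\label{tail}
n\big(1-\Phi(b+\omega/b)\big)=T(b^{-2},\omega)\le e^{-\omega},\qquad\omega\in\R.
\end{equation}
For $0\le h\le1$, let $R^h$ be the correlation matrix with off-diagonal entries
\[
r^h_{ij}=(1-h)sb^{-2}+hr_{ij}=b^{-2}(s+ha_{ij}),
\]
and let $X=(X_1,\ldots,X_n)$ have law $N(0,R^h)$ under $\P_h$. The eigenvalues of $R^h$ are at least $(1-h)/2$, and $R^h$ satisfies (C) uniformly in $h$. Keeping one term in \eqref{C} and letting $K$ grow, we see that, uniformly in $h$,
\begin{equation}\label{far}
\max_{|i-j|>n^\kappa}|r_{ij}^h|\to0\qquad\text{for every }\kappa\in(0,1).
\end{equation}
Also, \eqref{C} with $\kappa=1/2$ shows that each $\|a\|_p$, and hence each $\theta_n(\Gamma)$, is bounded.

\begin{lemma}\label{lem1}
For $0\le h\le1$, $I\subset\{1,\ldots,n\}$ with $|I|\ge n/2$, and $y\le0$,
\[
\P_h\Big(\max_{i\in I}X_i\le b+y/b\Big)\le\Phi(C+cy).
\]
Hence, for each $K>0$, this probability is at most $C_Ke^{Ky}$ for all $y\in\R$.
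\end{lemma}

\noindent{\bf Proof.}~~Let $W$ count the $i\in I$ with $X_i>b$. By \eqref{tail}, $1/3\le\E_hW\le1$. If $|r|\le\delta$, the standard bivariate normal density with correlation $r$ is at most $C\exp(-(b^2+bz_1+bz_2)/(1+r))$ at $(b+z_1,b+z_2)$. Thus, with $r=r^h_{ij}$ and $i\ne j$,
\[
\P_h(X_i>b,X_j>b)\le Cb^{-2}e^{-b^2/(1+r)}\le Cn^{-2}e^{b^2r/(1+r)}.
\]
Since $2/(1+\delta)=1+c_0$, the pairs with $0<|i-j|\le n^{c_0/2}$ contribute at most $n^{-c_0/2+o(1)}$ to $\E_hW^2$. The more distant pairs contribute $O(1)$ by \eqref{C}. Therefore $\P_h(W>0)\ge(\E_hW)^2/\E_hW^2\ge c_1$ for some $c_1\in(0,1)$.

We now use Ehrhard's inequality in the manner of Paouris and Valettas (2018). It states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski convex combinations of convex sets (Ehrhard (1983)). It follows that
\[
g(y)=\Phi^{-1}\Big(\P_h\Big(\max_{i\in I}X_i\le b+y/b\Big)\Big)
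\]
is concave. We have shown that $g(0)\le\Phi^{-1}(1-c_1)$. For $y_0=\log(2/c_1)$, the union bound and \eqref{tail} give $g(y_0)\ge\Phi^{-1}(1-c_1/2)$. Hence $g(y)\le g(0)+y(g(y_0)-g(0))/y_0\le C+cy$ for $y\le0$. \qed

\begin{lemma}\label{lem2}
Let $X$ be a centred normal vector with df $G_\Sigma$. Suppose that its covariance matrix $\Sigma$ has unit diagonal, off-diagonal entries in $[-\delta,\delta]$, and eigenvalues at least $\lambda>0$. Let $S=\{i_1,\ldots,i_N\}$ have $p\ge2$ distinct elements, let $u\in\R$, and put
\[
Q_S=u^2\,\one^\top\Sigma_S^{-1}\one,\qquad P_S=\P(X_k\le u\text{ for all }k\notin S\mid X_S=u\one),
\]
where $\one$ is a vector of ones and $\Sigma_S$ is the covariance matrix of $X_S=(X_i)_{i\in S}$. Then, with $C$ depending only on $N$ and $\delta$,
\[
|\partial_{i_1}\cdots\partial_{i_N}G_\Sigma(u\one)|\le C\lambda^{-(N-2)/2}(1+Q_S)^{(N-p)/2}e^{-Q_S/2}P_S^{1/2}.
\]
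\end{lemma}

\noindent{\bf Proof.}~~Write $X=Y+\sqrt\lambda V$, where $Y$ and $V$ are independent normal vectors and $V$ has independent standard coordinates. Then $G_\Sigma(u_1,\ldots,u_n)=\E\prod_i\Phi((u_i-Y_i)/\sqrt\lambda)$. Let $\alpha_i$ be the multiplicity of $i$ in $(i_1,\ldots,i_N)$. Recall that $\Phi^{(k)}=(-1)^{k-1}\mathrm{He}_{k-1}\phi$, with $\mathrm{He}_k$ the Hermite polynomials. Given $Y$, the density of $X_S$ at $u\one$ is $\prod_{i\in S}\lambda^{-1/2}\phi((u-Y_i)/\sqrt\lambda)$. Differentiation and Bayes' formula therefore show that the derivative in question equals
\begin{equation}\label{bayes}
\frac{(-1)^{N-p}}{\lambda^{(N-p)/2}}\,\frac{e^{-Q_S/2}}{\sqrt{(2\pi)^p\det\Sigma_S}}\;
\E\Big[\prod_{i\in S}\mathrm{He}_{\alpha_i-1}(V_i)\prod_{k\notin S}\I{X_k\le u}\,\Big|\,X_S=u\one\Big].
\end{equation}
Given $X_S=u\one$, the vector $V_S$ is normal with mean $\sqrt\lambda\,u\Sigma_S^{-1}\one$ and covariance at most the identity. The squared length of this mean is at most $Q_S$, because $\lambda\Sigma_S^{-2}\le\Sigma_S^{-1}$. The product of Hermite polynomials has degree $N-p$. By the Cauchy--Schwarz inequality, the expectation in \eqref{bayes} is at most $C(1+Q_S)^{(N-p)/2}P_S^{1/2}$ in modulus.

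Finally, $\det\Sigma_S$ is a product of successive conditional variances. The first is $1$, the second is at least $1-\delta^2$, and the others are at least $\lambda$. So $\det\Sigma_S\ge(1-\delta^2)\lambda^{p-2}$, and the bound follows. \qed

\medskip
Put $\Psi_h(y)=\P_h(M_n\le b+y/b)$ and $U_l(y)=\partial_h^l\Psi_h(y)|_{h=0}$. As every $R^h$ is nonsingular, $G_{R^h}$ is smooth jointly in $h\in[0,1]$ and its arguments. The identity $\partial G_\Sigma/\partial\Sigma_{ij}=\partial_i\partial_jG_\Sigma$, $i<j$, of Plackett (1954) gives $\partial_hG_{R^h}=\frac12b^{-2}\sum_{i,j}a_{ij}\partial_i\partial_jG_{R^h}$. Hence, with $u=b+y/b$ and $N=2l+q$,
\begin{equation}\label{plackett}
\partial_y^q\partial_h^l\Psi_h(y)=2^{-l}b^{-N}\sum_{i_1,\ldots,i_N}a_{i_1i_2}\cdots a_{i_{2l-1}i_{2l}}\;\partial_{i_1}\cdots\partial_{i_N}G_{R^h}(u\one).
\end{equation}

\begin{lemma}\label{lem3}
For $L\ge1$, $q\in\{0,1\}$ and $|y|\le2\sqrt b$,
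\[
\Big|\frac{d^q}{dy^q}\Big(\Psi_1(y)-\sum_{l=0}^{L-1}\frac{U_l(y)}{l!}\Big)\Big|\le C\big(\|a\|_{L+1}^L+n^{-c_0/3}\big)e^{-|y|}.
\]
\end{lemma}

\noindent{\bf Proof.}~~Let $N=2L+q$. We shall prove that, for $0\le h<1$,
\begin{equation}\label{goal}
|\partial_y^q\partial_h^L\Psi_h(y)|\le C(1-h)^{-(N-2)/2}\big(\|a\|_{L+1}^L+n^{-c_0/3}\big)e^{-|y|}.
\end{equation}
The integral remainder in Taylor's formula carries the weight $(1-h)^{L-1}$, and $(1-h)^{L-1-(N-2)/2}=(1-h)^{-q/2}$ is integrable. So \eqref{goal} implies the lemma.

Apply Lemma \ref{lem2}, with $\Sigma=R^h$ and $\lambda=(1-h)/2$, to the terms of \eqref{plackett} with $l=L$. Since $a_{ii}=0$, only tuples whose set of values $S$ has $p\ge2$ elements occur. It remains to bound
\begin{equation}\label{sum}
b^{-N}\sum_{i_1,\ldots,i_N}|a_{i_1i_2}\cdots a_{i_{2L-1}i_{2L}}|\,(1+Q_S)^{(N-p)/2}e^{-Q_S/2}P_S^{1/2}.
\end{equation}
Let $\kappa=c_0/(2N)$. Call $S$ \emph{separated} if the distances between its elements all exceed $n^\kappa$.

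\underline{(1) Sets that are not separated.} Cut $S$ into clusters at the gaps longer than $n^\kappa$. There are at most $Cn^{j+\kappa N}$ tuples with $j$ clusters. Form $S'\subset S$ by taking two elements from a cluster that is not a singleton and one element from every other cluster. By \eqref{far}, $R^h_{S'}$ is within $o(1)$ of a matrix with only one possibly nonzero correlation $r$, where $|r|\le\delta$. Now $Q_{S'}$ is the minimum of $z^\top(R^h_S)^{-1}z$ subject to $z_{S'}=u\one$. Therefore
\[
Q_S\ge Q_{S'}=u^2\Big(j-1+\frac2{1+r}+o(1)\Big)\ge2(j+c_0+o(1))\log n.
\]
Since $|a_{ik}|\le b^2+s$, each term is at most $n^{-j-c_0+o(1)}$. These tuples thus contribute at most $n^{-c_0/2+o(1)}\le n^{-c_0/3}e^{-|y|}$ to \eqref{sum}.

\underline{(2) Separated sets.} By \eqref{far}, $R^h_S$ tends to the identity, uniformly in $S$ and $h$. Put $\rho_S=b^2\sum_{i,j\in S,\,i\ne j}|r^h_{ij}|$. Then $pu^2-C\rho_S\le Q_S\le Cb^2$. As $e^{-u^2/2}\le\sqrt{2\pi}\,be^{-y}/n$, we obtain
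\begin{equation}\label{dens}
b^{-N}(1+Q_S)^{(N-p)/2}e^{-Q_S/2}\le Cn^{-p}e^{-py+C\rho_S}.
\end{equation}

Next we bound $P_S$. Let $\mu_i=b^2n^{-1}\sum_{k=1}^n|r^h_{ik}|$ and $\mu_S=\sum_{i\in S}\mu_i$. By Markov's inequality, the set
\[
I=\Big\{k\notin S:\ b^2\sum_{i\in S}|r^h_{ik}|\le4\mu_S\Big\}
\]
has at least $n/2$ elements. For $k\in I$ write $X_k=X_k^\perp+v_k^\top X_S$, with $(X_k^\perp)_{k\in I}$ independent of $X_S$. The regression vector $v_k=(R^h_S)^{-1}(r^h_{ik})_{i\in S}$ satisfies $\sum_i|v_{k,i}|\le8\mu_S/b^2$.

Consider the two independent events
\[
\{X_k^\perp+u\,v_k^\top\one\le u\text{ for all }k\in I\},\qquad\{|X_i|\le1\text{ for all }i\in S\}.
\]
The first has probability at least $P_S$, and the second has probability at least $c$. On their intersection, $X_k\le u+8\mu_S(u+1)/b^2\le u+16\mu_S/b$ for all $k\in I$. Lemma \ref{lem1} gives $P_S\le C_Ke^{K(y+16\mu_S)}$. Using this with $K=2p+2$ when $y<0$, and $P_S\le1$ when $y\ge0$, we get
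\begin{equation}\label{cond}
e^{-py}P_S^{1/2}\le Ce^{-|y|+C\mu_S}.
\end{equation}

Fix the pattern of coincidences among $i_1,\ldots,i_N$; the number of patterns depends only on $N$. Assign independent uniform values in $\{1,\ldots,n\}$ to the $p$ blocks of the pattern, and write $\mathrm{Av}$ for the resulting average. Let $\mathcal S$ be the event that these $p$ values are pairwise more than $n^\kappa$ apart. By \eqref{dens}, \eqref{cond} and H\"older's inequality, the separated tuples with this pattern contribute at most
\begin{align*}
&Ce^{-|y|}\,\mathrm{Av}\Big[\prod_{k=1}^L|a_{i_{2k-1}i_{2k}}|\;e^{C(\rho_S+\mu_S)}\I{\mathcal S}\Big]\\
&\qquad\le Ce^{-|y|}\|a\|_{L+1}^L\,\Big(\mathrm{Av}\big[e^{C(L+1)(\rho_S+\mu_S)}\I{\mathcal S}\big]\Big)^{1/(L+1)}.
\end{align*}
The last integrand is dominated by a product of boundedly many factors $\exp(Cb^2|r^h_{ij}|\I{|i-j|>n^\kappa})$ and $e^{C\mu_i}$. Factors of the first kind have bounded moments of every order under $\mathrm{Av}$, by \eqref{C}. So do those of the second kind: the indices $k$ with $|i-k|\le n^\kappa$ contribute $o(1)$ to $\mu_i$, and Jensen's inequality gives, for every $K>0$,
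\[
\frac1n\sum_ie^{K\mu_i}\le\frac C{n^2}\sum_{i,k}\exp\big(Kb^2|r^h_{ik}|\I{|i-k|>n^\kappa}\big)=O(1).
\]
By H\"older's inequality again, the last average is bounded. This proves \eqref{goal}. \qed

\begin{lemma}\label{lem4}
Every $A_{\Gamma,j}'$, and every $A_{\Gamma,j}$ other than the df $A_{\emptyset,0}=H_0$, is $O(e^{-|x|/2})$ on $\R$. For fixed $l,m\ge0$ and $q\in\{0,1\}$, uniformly for $|x|\le\sqrt b$,
\[
\frac{d^q}{dx^q}\Big(U_l\big(y(b^{-2},x)\big)-2^{-l}\sum_{\Gamma\in\mathcal G_l}\theta_n(\Gamma)\sum_{j=0}^m\frac{A_{\Gamma,j}(x)}{b^{2j}}\Big)=O\big(b^{-2m-2}e^{-|x|/2}\big).
\]
\end{lemma}

\noindent{\bf Proof.}~~The matrix $R^0$ is equicorrelated, so that
\[
G_{R^0}(u_1,\ldots,u_n)=\E\prod_{i=1}^n\Phi\Big(\frac{u_i-\sqrt sZ/b}{\sqrt{1-sb^{-2}}}\Big).
\]
At $u_i=b+y(b^{-2},x)/b$, the argument of $\Phi$ is $b+\omega/b$ with $\omega=\omega(b^{-2},x,Z)$. By \eqref{tail}, at this point $\Phi=1-T/n$ and $\Phi^{(k)}=-b^k\partial_\omega^kT/n$ for $k\ge1$. Grouping the tuples in \eqref{plackett} by their pattern of coincidences gives the exact formula
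\begin{equation}\label{exact}
U_l\big(y(b^{-2},x)\big)=2^{-l}\sum_{\Gamma\in\mathcal G_l}\theta_n^*(\Gamma)\,\E f^*_\Gamma(x,Z).
\end{equation}
Here $f_\Gamma^*(x,z)$ is $f_\Gamma(b^{-2},x,z)$ with $e^{-T}$ replaced by $(1-T/n)^{n-|\Gamma|}$. The number $\theta_n^*(\Gamma)$ is defined like $\theta_n(\Gamma)$, except that different blocks must take different values. Thus $\theta_n^*(\Gamma)=\theta_n(\Gamma)+O(b^{2l}/n)$.

Let $D=\sqrt{2l+2}$, and consider the region
\[
0\le\ve\le b^{-2},\qquad|x|\le\sqrt b,\qquad|z|\le Db.
\]
From $\psi(\ve,x)=\int_0^x(1+t\ve v)^{1/t-1}dv$ we see that every partial derivative of $\omega$ in $(\ve,x)$ is bounded there by a polynomial in $|x|+|z|$. In particular $\partial_\ve\omega=O(1+x^2+|z|)$, whence $\omega=x+s/2-\sqrt sz+O(1/b)$ and $\ve\omega^2\le C$. The formula
\[
T=e^{-\omega}\int_0^\infty e^{-v-\ve(v+\omega)^2/2}\,dv
\]
shows that $ce^{-\omega}\le T\le e^{-\omega}$, and that every partial derivative of $T$ is at most $C(1+|\omega|)^Ce^{-\omega}$ in modulus. Unless $\Gamma=\emptyset$ and $j=q=0$, each term of $\partial_\ve^j\partial_x^qf_\Gamma$ contains $e^{-T}$ and at least one derivative of $T$. Therefore
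\begin{align}
|\partial_\ve^j\partial_x^qf_\Gamma|&\le C(1+|x|+|z|)^C(e^{-\omega}+e^{-C\omega})\exp(-ce^{-\omega})\nonumber\\
&\le C(1+|x|+|z|)^Ce^{-|\omega|}\le Ce^{-|x|/2+C|z|}.\label{dom}
\end{align}
At $\ve=0$ this bound holds for all real $x$ and $z$, which proves the first assertion.

In the same region $T$ and its derivatives are at most $e^{Cb}=n^{o(1)}$ in modulus. Hence $\partial_x^q(f^*_\Gamma-f_\Gamma)=O(n^{-1/2})$ at $\ve=b^{-2}$. For arbitrary $z$ we have $|\partial_x^qf_\Gamma^*|\le Cn^{2l+1}$, because the derivatives of $\Phi$ are bounded. Moreover
\[
\E\big[e^{C|Z|}\I{|Z|>Db}\big]\le n^{-2l-2+o(1)}.
\]
So the event $\{|Z|>Db\}$ contributes $O(n^{-1/2})$ both to $\partial_x^q\E f_\Gamma^*$ and to $A_{\Gamma,j}^{(q)}$. On its complement we apply Taylor's formula in $\ve$, using \eqref{dom} with $j=m+1$. Since $n^{-1/2}=O(b^{-2m-2}e^{-|x|/2})$ for $|x|\le\sqrt b$, this yields
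\[
\partial_x^q\,\E f^*_\Gamma(x,Z)=\sum_{j=0}^mb^{-2j}A^{(q)}_{\Gamma,j}(x)+O\big(b^{-2m-2}e^{-|x|/2}\big).
\]
Substitution into \eqref{exact} finishes the proof. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th1}.}~~When $c_nx+d_n>0$, put $y=y(b^{-2},x)$ and $u=b+y/b$. Then
\begin{equation}\label{Fn}
F_n(x)=\Psi_1(y)-\P(M_n<-u).
\end{equation}
For $|x|\le\sqrt b$ we have $y=x+o(1)$ and $\P(M_n<-u)\le1-\Phi(u)=n^{-1+o(1)}$. Lemmas \ref{lem3} and \ref{lem4} give $F_n(x)-E_n(x)=O(\eta_ne^{-|x|/2})$ in this range.

For $x\ge\sqrt b$, the integral formula for $\psi$ gives $y\ge cx^{\min(1,1/t)}$, and \eqref{tail} gives $1-F_n(x)\le2e^{-y}$. For $x\le-\sqrt b$, either $F_n(x)=0$, or $y\le cx$ by the inequality $(1-v)^{1/t}-1\le-\min(1,1/t)v$ on $[0,1]$. In the latter case $F_n(x)\le\Phi(C+cx)$ by Lemma \ref{lem1}. Thus, for every $K'>0$,
\begin{equation}\label{tails}
|F_n(x)-\I{x>0}|\le C|x|^{-K'},\qquad|x|\ge\sqrt b.
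\end{equation}
The same bound holds for $E_n$, by Lemma \ref{lem4} and the boundedness of $\theta_n(\Gamma)$. With $K'=K+4m+4$, the right side of \eqref{tails} is at most $Cb^{-2m-2}|x|^{-K}$, as required. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th2}.}~~Differentiate \eqref{Fn} for $|x|\le\sqrt b$, where $dy/dx=1+o(1)$. For $k\ne i$,
\[
\P(X_k\le-u\mid X_i=-u)=1-\Phi\Big(u\sqrt{\tfrac{1-r_{ik}}{1+r_{ik}}}\Big)\le e^{-c_0u^2/2}.
\]
So the density of $M_n$ at $-u$ is at most $n\phi(u)e^{-c_0u^2/2}=n^{-c_0+o(1)}$. The first assertion now follows from Lemmas \ref{lem3} and \ref{lem4} with $q=1$. For the second, the integrals of $F_n'$ and $|E_n'|$ over $|x|>\sqrt b$ are $O(b^{-2m-2})$, by \eqref{tails} and Lemma \ref{lem4} respectively. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th3}.}~~We first check that \eqref{resid} is a correlation matrix satisfying (C). A convex sequence tending to zero is nonincreasing. The sequence $r_k'=(r_k-r_n)_+/(1-r_n)$ is convex, equals $1$ at $k=0$, and vanishes for $k\ge n$. It is therefore a nonnegative combination of the moving-average covariances $(j-k)_+$, $1\le j\le n$. So it is a correlation function tending to zero, and its Toeplitz matrices are nonsingular. Also $0\le r_k'\le r_1<1$ for $k\ge1$.

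For $n^\kappa<k\le n$ we have $r_k\log k\le r_n\log n$, whence
\[
r_k'\log n\le\frac{2r_n}{\kappa}\log\frac nk.
\]
As $r_n\to0$, the summands in \eqref{C} are eventually at most $(n/k)^{1/2}$, and (C) holds. The same inequality, together with $b^{-2}=o(r_n)$, gives $\|a\|_p=O(r_n)$ for this matrix when $s=0$.

Let $M_n'$ be the maximum of a normal vector with correlation matrix \eqref{resid}, independent of $Z$, and put $\xi=b(M_n'-b)$. By Lemma \ref{lem1}, $\P(M_n'<0)\le e^{-cb^4}$, while $\E|M_n'|^{2k}\le Cn$. By the Cauchy--Schwarz inequality, replacing $M_n'$ by $|M_n'|$ changes $\E\xi^k$ by $O(1/n)$. Hence \eqref{mom}, used once with $(L,m)=(N+1,N)$ and once with $(L,m)=(1,0)$, gives for every $k$
\begin{equation}\label{ximom}
\E\xi^k=m_{n,k}+O(r_n^{N+1}),\qquad\E\xi^k=\int x^k\,d\Lambda(x)+O(r_n).
\end{equation}
In particular all moments of $\xi$ are bounded.

Write $\sigma=\sigma_n$ and $\tau=\tau_n$. In law,
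\begin{equation}\label{factor}
M_n=\sqrt{1-r_n}\,M_n'+\sqrt{r_n}\,Z=\tilde b_n(1+\tau Y),\qquad Y=Z+\xi/\sigma.
\end{equation}
The df of $Y$ is $J(y)=\E\Phi(y-\xi/\sigma)$. For $0\le h\le1$ we have $1+|y|\le(1+|y-h\xi/\sigma|)(1+|\xi|)$. Taylor's formula and \eqref{ximom} therefore give, for $q\in\{0,1\}$, every $K>0$ and all real $y$,
\begin{equation}\label{J}
J^{(q)}(y)=\sum_{k=0}^N\frac{(-1)^km_{n,k}}{k!\,\sigma^k}\Phi^{(k+q)}(y)+O\Big(\frac{\sigma^{-N-1}+r_n^{N+1}}{(1+|y|)^K}\Big).
\end{equation}

For $|x|\le\tau^{-1/2}$, the probability in the theorem equals $J(\psi(\tau,x))-J(-2/\tau-\psi(\tau,x))$. By \eqref{J}, the second term and its derivative are $O(\tau^K)$ for every $K$. For $0\le\ve\le\tau$ we have $\psi(\ve,x)=x+O(1)$, and the partial derivatives of $\psi$ are bounded by polynomials in $|x|$. Thus
\[
\Phi^{(k)}(\psi(\tau,x))=\sum_{j=0}^N\tau^jB_{k,j}(x)+O\big(\tau^{N+1}e^{-|x|}\big),
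\]
and the same holds after differentiation in $x$. Since $\tau=o(1/\sigma)$, substitution into \eqref{J} proves all the assertions on $|x|\le\tau^{-1/2}$. Outside this interval, both the normalized $|M_n|^t$ and the measures $|B_{k,j}'(x)|\,dx$ have mass $O(\tau^K)$ for every $K$; for the former this holds because $Y$ has bounded moments. The uniform and $L^1$ assertions on $\R$ follow. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th4}.}~~We use the following observation. Suppose that, for some norming constants, the df $\hat F_n$ of the normalized $|M_n|^t$ satisfies
\begin{equation}\label{principle}
\hat F_n(x)=G(x)+\Delta_nG'(x)g(x)+o(\Delta_n)
\end{equation}
uniformly in $x$, where $0<\Delta_n\to0$, $G'g$ is bounded and $g$ is not affine. Then $D_n(t)\asymp\Delta_n$.

The upper bound is immediate. If the lower bound failed, there would be affine maps $\alpha_n$ with $\hat F_n(x)=G(\alpha_n(x))+o(\Delta_n)$ along a subsequence. Since $G'$ is positive and continuous, applying $G^{-1}$ would give $\alpha_n(x)=x+\Delta_ng(x)+o(\Delta_n)$ for each $x$. Then $g$ would be a pointwise limit of affine functions, and hence affine.

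\underline{(1) The case $\beta>1$.} Take $s=0$. By \eqref{aij} and \eqref{anorm}, $\bar a\sim2\gamma\ell^{1-\beta}$ and $\|a\|_3=O(\ell^{1-\beta})$. Put $\Delta_n=b^{-\nu}+\ell^{1-\beta}$. Theorem \ref{th1} with $L=m=2$ and Remark \ref{rem1} give
\[
F_n(x)=\Lambda(x)+\Lambda'(x)\big(b^{-\nu}k_1(t,x)+\gamma\ell^{1-\beta}e^{-x}\big)+o(\Delta_n).
\]
The ratios $b^{-\nu}/\Delta_n$ and $\ell^{1-\beta}/\Delta_n$ converge. So \eqref{principle} holds with $g$ a nontrivial linear combination of $e^{-x}$ and $k_1$. As $k_1$ has degree exactly two, $g$ is not affine. This gives the first two rows.

\underline{(2) The case $\beta=1$.} Take $s=2\gamma$, so that $G=H_0$ and $G'=H_1$. By \eqref{MY}, relation \eqref{principle} holds with $\Delta_n=\ell^{-1}\log\ell$ and $g=-\gamma H_2/(2H_1)$. As $x\to\infty$, $e^{px}H_p(x)\to e^{p(p-1)s/2}$. Thus $g$ is negative and tends to zero, and it is not affine. This gives the third row.

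\underline{(3) The case $\beta<1$.} We keep the notation of \eqref{factor}. Let $\chi_j$ be the cumulants of $\xi$, which are bounded. By \eqref{ximom} and the values of the Gumbel cumulants,
\[
\chi_3=2\zeta(3)+O(r_n),\qquad\chi_4=6\zeta(4)+O(r_n).
\]
Put $v=(1+\chi_2/\sigma^2)^{1/2}$ and $Y^*=(Y-\chi_1/\sigma)/v$. With $w=z/(\sigma v)$, Taylor's formula in $w$ gives
\begin{align*}
\E e^{izY^*}&=e^{-z^2/2}\,e^{\chi_2w^2/2}\,\E e^{iw(\xi-\chi_1)}\\
&=e^{-z^2/2}\Big(1+\frac{\chi_3(iw)^3}6+\frac{\chi_4(iw)^4}{24}+O\big(|w|^5e^{Cw^2}\big)\Big),\qquad z\in\R.
\end{align*}
By Fourier inversion and $v=1+O(\sigma^{-2})$, uniformly in $y$,
\begin{equation}\label{edge}
\P(Y^*\le y)=\Phi(y)-\phi(y)\Big(\frac{\chi_3}{6\sigma^3}(y^2-1)+\frac{\chi_4}{24\sigma^4}(y^3-3y)\Big)+O(\sigma^{-5}).
\end{equation}

In law $M_n=b^*(1+\tau^*Y^*)$, where $b^*=\tilde b_n(1+\tau\chi_1/\sigma)$ and $\tau^*=\tau v/(1+\tau\chi_1/\sigma)=\tau(1+O(\sigma^{-2}))$. Choose the norming
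\[
\hat F_n(x)=\P\big(|M_n|^t\le(b^*)^t(1+t\tau^*x^*)\big),\qquad x^*=x-\frac{1-t}2\tau^*.
\]
As in the preceding proof, the event $\{M_n<0\}$ and the range $|x|>\tau^{-1/2}$ cause errors $O(\tau^K)$ for every $K$, which are $O(\sigma^{-5})$. For $|x|\le\tau^{-1/2}$ we evaluate \eqref{edge} at
\[
y=\psi(\tau^*,x^*)=x+\frac{1-t}2\tau^*(x^2-1)+O\big(|t-1|\tau^2(1+|x|)^3\big).
\]
This gives, uniformly in $x\in\R$,
\begin{align*}
\hat F_n(x)={}&\Phi(x)+\phi(x)\Big(\vartheta_n(x^2-1)-\frac{\chi_4}{24\sigma^4}(x^3-3x)\Big)\\
&+O\big(\sigma^{-5}+|t-1|(\tau^2+\tau\sigma^{-2})\big),\qquad\text{where }\ \vartheta_n=\frac{1-t}2\tau-\frac{\chi_3}{6\sigma^3}.
\end{align*}
Here $\sigma\asymp\ell^{(1-\beta)/2}$ and $\tau\asymp\ell^{-(1+\beta)/2}$.

If $\beta>1/2$ or $t=1$, then $\vartheta_n\sim-\zeta(3)/(3\sigma^3)$. If $\beta<1/2$ and $t\ne1$, then $\sigma^{-3}=o(\tau)$ and $\vartheta_n\sim(1-t)\tau/2$. In both situations \eqref{principle} holds with $\Delta_n=|\vartheta_n|$ and $g=\pm(x^2-1)$. This gives the fourth and sixth rows.

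If $\beta=1/2$, then $\tau\sigma^3=b^2r_n^2/(1-r_n)^2=2\gamma^2+O(\ell^{-1/2})$, so that
\[
\vartheta_n=\sigma^{-3}\Big((1-t)\gamma^2-\frac{\zeta(3)}3+O(\ell^{-1/2})\Big).
\]
For $t\ne1-\zeta(3)/(3\gamma^2)$ we again take $\Delta_n=|\vartheta_n|\asymp\ell^{-3/4}$. For $t=1-\zeta(3)/(3\gamma^2)$, both $\vartheta_n$ and the remainder are $O(\ell^{-5/4})$. Then \eqref{principle} holds with $\Delta_n=\sigma^{-4}\asymp\ell^{-1}$ and $g=-\zeta(4)(x^3-3x)/4$. This gives the fifth row. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. {\it Ann. Math. Statist.} 35, 502--516.
\item Cohen, J. P. (1982). The penultimate form of approximation to normal extremes. {\it Adv. Appl. Probab.} 14, 324--339.
\item Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. {\it Math. Scand.} 53, 281--301.
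\item Hall, P. (1980). Estimating probabilities for normal extremes. {\it Adv. Appl. Probab.} 12, 491--500.
\item Harris, B. and Soms, A. P. (1980). The use of the tetrachoric series for evaluating multivariate normal probabilities. {\it J. Multivariate Anal.} 10, 252--267.
\item Holst, L. and Janson, S. (1990). Poisson approximation using the Stein--Chen method and coupling: number of exceedances of Gaussian random variables. {\it Ann. Probab.} 18, 713--723.
\item Leadbetter, M. R., Lindgren, G. and Rootz\'en, H. (1983). {\it Extremes and Related Properties of Random Sequences and Processes.} Springer, New York.
\item Lei, L., Ma, Y. and Tian, B. (2025). Revisit on the convergence rate of normal extremes. arXiv:2507.09496.
\item Li, J. and Muirhead, S. (2026). The maximum of a strongly correlated Gaussian process. arXiv:2605.20700.
\item Li, T. and Peng, Z. (2018). Moment convergence of powered normal extremes. {\it Comm. Statist. Theory Methods} 47, 3453--3463.
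\item Lu, Y. and Peng, Z. (2019). Distributional expansions of powered order statistics from general error distribution. arXiv:1905.01397.
\item Mishagli, D., Koskin, E. and Blokhina, E. (2024). Statistical static timing analysis of VLSI as the statistics of correlated extremes. arXiv:2401.03559.
\item Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. {\it Stochastic Process. Appl.} 3, 1--18.
\item Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. {\it Ann. Probab.} 46, 1441--1454.
\item Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. {\it Biometrika} 41, 351--360.
\item Rootz\'en, H. (1983). The rate of convergence of extremes of stationary normal sequences. {\it Adv. Appl. Probab.} 15, 54--80.
\item Wilson, E. B. and Hilferty, M. M. (1931). The distribution of chi-square. {\it Proc. Natl. Acad. Sci. USA} 17, 684--688.
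\item Zhou, W. and Ling, C. (2016). Higher-order expansions of powered extremes of normal samples. {\it Statist. Probab. Lett.} 111, 12--17.
\item Zhu, Y. and Xiao, H. (2023). Improved convergence rates of normal extremes. In {\it Robust and Multivariate Statistical Methods.} Springer, Cham.
\end{list}}

\end{document}
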